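# Efficient Inference on Every Graph with Pairwise Measurements and No Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of binary vertex labels from noisy edge measurements on an arbitrary known graph, when vertex measurements are absent or arbitrarily weak. Efficient algorithms in this regime were known for special families, such as planar graphs, lattices and expanders. We give one polynomial-time algorithm for *every* graph.

With $O(\log\log n)$ measurements per edge, it compares any two labels as accurately as the best estimator, efficient or not, can with one measurement per edge. Its Hamming error is at most twice that of the best estimator. Both statements hold up to an inverse-polynomial additive term. When the noise rate is at most $1/\log n$, a constant number of measurements suffices.

The main step is a structural theorem: if a graph has few small minimal cuts, then its edges can be ordered so that every prefix also has few. A simple local rule follows the best labeling along this order. As a consequence, the maximum likelihood estimator can be computed exactly, at inverse-polylogarithmic noise, on every graph in which all pairs of labels can be compared reliably at some constant noise.

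## 1 Introduction

Many problems in structured prediction and community detection ask for hidden vertex labels given noisy comparisons along the edges of a graph. Maximum likelihood estimation for these problems is NP-hard, even on three-dimensional grids (Barahona, 1982). Globerson et al. (2015) proposed the following model, in which the graph is arbitrary and only the noise is random.

> **Model 1.** A known simple graph $G=(V,E)$ on $n$ vertices carries unknown labels $Y\in\{\pm1\}^V$. For each edge we observe $X_{uv}$, which is $Y_uY_v$ flipped with probability $p\le 1/2$. For each vertex we observe $Z_v$, which is $Y_v$ flipped with probability $1/2-\epsilon$. All flips are independent. The goal is small expected Hamming error. When $\epsilon=0$ there is no side information, and error is measured up to a global sign.

Globerson et al. solved this problem on the square grid. Their algorithm computes the maximum likelihood labeling from $X$ and uses $Z$ only to choose the global sign. It depends on planarity.

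Foster, Reichman and Sridharan (2017) treated several non-planar families by decoding small pieces and aligning them with $Z$. Their bounds carry a factor $1/\epsilon^2$, so the side information is essential. They closed by asking which error rates are achievable on a general graph, and which are achievable efficiently.

We address this question without relying on side information. The relative sign of two distant vertices must then be carried across the whole graph by the edges.

**Challenges and Results.** Different graphs carry this information in different ways. An expander has short paths. A grid has long paths, but its short cycles allow errors to be corrected along the way. A long tube of logarithmic width can be decoded only by using a constant fraction of the redundancy in each cross-section. A general graph can nest these structures at many scales, and a recursive algorithm that loses a constant factor at each scale fails.

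Our algorithm inserts the edges one at a time and keeps an exactly optimal labeling, so losses do not accumulate. The difficulty is to find an order in which every intermediate problem is well behaved. We show that such an order always exists once the graph has been pruned.

Our main result (Theorem 4) says that on every graph, a polynomial-time algorithm at noise $p$ matches the optimal estimator at noise $O(p^{1/32}\log^2 n)$. In particular, computational efficiency costs at most a factor $O(\log\log n)$ in the number of measurements. Denoising each edge separately would cost a factor $\Theta(\log n)$ at constant noise.

We do not settle whether a constant factor suffices at constant noise, and we have not optimized exponents. Appendix A discusses earlier work and the ideas we borrow.

### 1.1 Preliminaries

We write $G(S)$ for an induced subgraph. A *cut* of a graph $H$ is the set $\delta_H(S)$ of edges with exactly one end in some set $S$. A *bond* is a minimal nonempty cut. We use the following standard facts.

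- Cuts are closed under symmetric difference, written $\oplus$.
- Every cut is a disjoint union of bonds.
- In a connected graph, $\delta(S)$ is a bond exactly when both sides are nonempty and connected.
- For $x,y$ in one component, whether a cut separates $x$ from $y$ depends only on its edge set, and is additive modulo two.

A labeling $\sigma$ *violates* the edge $xy$ if $\sigma_x\sigma_y\ne X_{xy}$. Its *cost* in $H$ is the number of edges of $H$ that it violates. A maximum likelihood labeling is one of least cost in $G$. To *switch* the cut $\delta(S)$ is to negate $\sigma$ on $S$. The *error cut* of $\sigma$ is
$$D_H(\sigma)=\{xy\in E(H):\sigma_x\sigma_y\ne Y_xY_y\}.$$
A bond is *noisy* if at least half of its measurements are flipped. It is *balanced* for $\sigma$ if $\sigma$ violates exactly half of its edges.

Under the percolation measure $\mathbb P_\lambda$, each edge is *deleted* independently with probability $\lambda$. We write $u\leftrightarrow v$ if $u$ and $v$ remain connected, and $\mathcal C_u$ for the cluster of $u$.

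Without side information, $\mathrm{opt}_{uv}(p)$ is the minimax probability of misestimating $Y_uY_v$, and $\mathrm{opt}(p)$ is the minimax expected Hamming error up to sign. With side information, $\mathrm{opt}(p,\epsilon)$ is the minimax expected Hamming error.

**Parameter range.** Degrees are unrestricted. We assume $n\ge2$ and put $\ell=\lceil\log_2 n\rceil$. In Section 2 and in Theorems 2 and 3, $n$ need only be an upper bound on the number of vertices. Exponents in running times $n^{O(1)}$ are absolute constants. The notation $\tilde O$ hides powers of $\log n$.

## 2 Inference for Graphs of Small Diameter

We first describe the decoder and apply it in a case where the edge order is easy to find. Let $b_j(x,y)$ be the number of bonds of size $j$ that separate $x$ from $y$.

**Definition 1 (Tame Graph).** A graph is $(C,K)$-*tame*, where $C\ge 1$, if $b_j(x,y)\le C^j$ for all $j\le K$ and all $x,y$ in a common component. We allow $K=\infty$.

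Given an order $e_1,\dots,e_m$ of $E$, the $i$th *prefix* is $H_i=(V,\{e_1,\dots,e_i\})$.

> **Algorithm 1 (IncrementalDecoder).**
> **Parameters:** an edge order and an integer $k$. **Input:** $X$.
>
> Start from any labeling $\hat Y$. For $i=1,\dots,m$, if $\hat Y$ violates $e_i=xy$:
> 1. If $x$ and $y$ lie in different components of $H_{i-1}$, negate the component of $x$.
> 2. Otherwise, look for a balanced bond of $H_{i-1}$ of size less than $k$ that separates $x$ from $y$. If there is one, switch it.
>
> Return $\hat Y$.

The algorithm thus satisfies each new edge whenever a small change does so at no cost on the old edges.

**Proposition 1.** Let $B\ge2$, $k=\lceil 15\log n/\log B\rceil$ and $p\le(4B)^{-8}$. Suppose that $G$ is connected and every prefix is $(B,2k)$-tame. Then Algorithm 1 runs in time $n^{O(1)}$, and with probability at least $1-n^{-10}$:

1. $D_G(\hat Y)$ is a disjoint union of noisy bonds of size less than $k$;
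2. if $G$ is $(B,\infty)$-tame, then $\hat Y$ is a maximum likelihood labeling.

A bond of size $j$ is noisy with probability at most $2^jp^{\lceil j/2\rceil}$. The first conclusion therefore gives
$$\Pr(\hat Y_u\hat Y_v\ne Y_uY_v)\le\sum_{j<k}b_j(u,v)\,2^jp^{\lceil j/2\rceil}+n^{-10}.\tag{1}$$

The next lemma shows that the order no longer matters once a tame spanning subgraph is in place.

**Lemma 1 (Adding Edges).** If $H'$ has a connected spanning subgraph $H$ that is $(C,K)$-tame, then $H'$ is $(8C,K)$-tame.

**Theorem 1 (Small Diameter).** If $G$ has diameter $d\ge 1$ and $p\le(64d)^{-8}$, then a maximum likelihood labeling can be found in time $n^{O(1)}$ with probability at least $1-n^{-10}$.

**Proof.** List the edges of a breadth-first tree first. Every subforest of this tree is $(2d,\infty)$-tame. By Lemma 1, every later prefix is $(16d,\infty)$-tame. Apply Proposition 1 with $B=16d$. ∎

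## 3 Inference for General Graphs

### 3.1 Upper Bound: Inference with Edge Orderings

Tameness is not inherited by subgraphs. For example, a grid contains two hubs joined by many long disjoint paths, and one can cut each path at any of its edges. The following theorem shows that such subgraphs can always be avoided.

**Theorem 2 (Tame Orderings).** There is an absolute constant $c_1\ge1$ with the following property. Let $C\ge2$ and $1\le K\le30\ell$, and let $G$ be connected and $(C,4K)$-tame. In time $n^{O(1)}C^{O(K)}$ one can order $E$ so that every prefix is $(c_1C^4\ell^4,K)$-tame.

Together with Proposition 1, this removes the dependence on the diameter.

**Theorem 3 (Inference in Tame Graphs).** There is an absolute constant $c_2>0$ with the following property. Let $C\ge2$, let $G$ be connected and $(C,120\ell)$-tame, and let $p\le(c_2/(C\ell))^{32}$. Given $C$, a deterministic algorithm running in time $n^{O(1)}$ returns a labeling that satisfies (1) for some $k\le15\ell$. If $G$ is $(C,\infty)$-tame, this is a maximum likelihood labeling with probability at least $1-n^{-10}$.

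A general graph need not be tame. We reduce to the tame case with the following finite form of a theorem of Easo, Severo and Tassion (2025).

**Lemma 2.** Let $\lambda\le1/2$, and suppose that $\mathbb P_\lambda(x\leftrightarrow y)\ge1/2$ for all vertices $x,y$ of a graph $H$. Then for all $x,y$,
$$\sum_j b_j(x,y)\,(2^{-14}\lambda)^j\le\mathbb P_\lambda(x\not\leftrightarrow y).$$
In particular, $H$ is $(2^{14}/\lambda,\infty)$-tame.

> **Algorithm 2 (PruneAndDecode).**
> **Parameters:** a root $u$ and a reference noise level $p_0\le1/4$. **Input:** $X$.
>
> 1. Set $W=V$.
> 2. For each $x\in W$, estimate $\mathbb P_{2p_0}(u\leftrightarrow x\text{ in }G(W))$ to within $n^{-12}$ by simulation. If some estimate is at most $2n^{-12}$, remove one such $x$ from $W$ and repeat this step.
> 3. Label $W$ by applying Theorem 3 to $G(W)$ with $C=2^{18}\ell/p_0$. Normalize so that $\hat Y_u=1$.
> 4. Label $V\setminus W$ uniformly at random.

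**Theorem 4 (Main Theorem).** There is an absolute constant $c>0$ with the following property. Let $G$ be any graph on $n$ vertices, let $0<p_0\le1/4$, and let
$$p\le(c\,p_0/\ell^2)^{32}.$$
Algorithm 2 runs in time $n^{O(1)}$, and at noise $p$ the following hold for every ground truth $Y$.

1. With root $u$, every vertex $v$ satisfies
$$\Pr(\hat Y_u\hat Y_v\ne Y_uY_v)\le\mathrm{opt}_{uv}(p_0)+O(n^{-10}).$$
2. With a uniformly random root, the expected Hamming error up to sign is at most
$$2\,\mathrm{opt}(p_0)+O(n^{-9}).$$
3. For any $\epsilon>0$, run the algorithm from every root $u$ and estimate $Y_u$ by the sign of $\sum_{w\in W}\hat Y_wZ_w$. The expected Hamming error is at most
$$4\,\mathrm{opt}(p_0,\epsilon/4)+4p^{1/3}n+O(n^{-9}).$$

The running time in part 3 does not depend on $\epsilon$.

The majority of $t$ independent measurements at noise $p_0$ is wrong with probability at most $(4p_0(1-p_0))^{t/2}$. This gives the sample complexity form of the theorem.

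**Corollary 1.** On every graph and for every $p_0\le1/4$, the bounds in parts 1 and 2 are attained in polynomial time from
$$O\!\left(1+\frac{\log\log n}{\log(1/p_0)}\right)$$
independent measurements per edge at noise $p_0$.

### 3.2 Main theorem: Proof sketch

Complete proofs are in Appendix B. There are three steps.

*Following the optimum.* In a tame graph, two labelings of least cost near the truth differ only on small, disjoint groups of noisy bonds. If one of them satisfies a new edge and the other does not, a single small switch repairs the second. Algorithm 1 therefore stays optimal at every step.

*Ordering the edges.* Suppose each small bond of $G(S)$ has a side that sends few edges out of $S$. These bonds then extend to small bonds of $G$, so $G(S)$ inherits tameness from $G$.

We show that a suitable set of this kind can be partitioned into smaller ones, with a quotient graph of polylogarithmic diameter. We list the edges within the parts, then a breadth-first tree of the quotient, and then the remaining edges. Each part gets its tameness *directly from $G$*. The polylogarithmic loss is thus paid once, whatever the depth of the recursion.

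*Pruning.* Vertices that percolation almost never joins to the root can be discarded. For the remaining vertices, dividing the deletion probability by $O(\log n)$ raises the connection probability from inverse-polynomial to constant. Lemma 2 then applies, and it bounds the sum in (1) by a disconnection probability. That probability also bounds the error of every estimator from below.

### 3.3 Lower Bounds: General Tools

Let $\kappa(u,v)$ be the least size of a cut separating distinct vertices $u$ and $v$. The following bounds are standard.

**Proposition 2.** Let $Y$ be uniformly random.

1. Any estimator of $Y_uY_v$ from $X$ errs with probability at least $\frac12\mathbb P_{2p}(u\not\leftrightarrow v)$, and at least $\frac12p^{\lceil\kappa(u,v)/2\rceil}$.
2. Any estimator of $Y_u$ from $(X,Z)$ errs with probability at least $\frac14\mathbb E_{2p}(1-4\epsilon^2)^{|\mathcal C_u|}$.

Bounds for pairs convert to bounds on Hamming error. If $\hat Y$ has error $h\le n/2$ up to sign, it is wrong on $2h(n-h)$ ordered pairs, so
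$$hn\le\#\{(u,v):\hat Y_u\hat Y_v\ne Y_uY_v\}\le2hn.\tag{2}$$

Proposition 2 also shows that tameness is necessary for comparing all pairs.

**Corollary 2.** Let $0<p_0\le1/4$, and suppose that $\mathrm{opt}_{uv}(p_0)\le1/4$ for all $u,v$. Then $G$ is $(2^{13}/p_0,\infty)$-tame. Hence, for $p\le(2^{-13}c_2p_0/\ell)^{32}$, a maximum likelihood labeling of $G$ can be found in polynomial time with probability at least $1-n^{-10}$.

**Proof.** Proposition 2 gives $\mathbb P_{2p_0}(u\leftrightarrow v)\ge1/2$ for all pairs. Apply Lemma 2 and Theorem 3. ∎

## 4 Concrete Results for Specific Graphs

No example in this section uses side information. Under the hypotheses of Theorem 3, grouping the terms $j=2i-1$ and $j=2i$ in (1) gives
$$\Pr(\hat Y_u\hat Y_v\ne Y_uY_v)\le4\,(4C^2p)^{\lceil\kappa(u,v)/2\rceil}+n^{-10}.\tag{3}$$
The exponent of $p$ matches Proposition 2. We omit the additive $n^{-9}$ from the Hamming rates below.

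### 4.1 Arbitrary Graphs

**Example 1.** Following Globerson et al., say that a family admits approximate recovery if $\lim_{p\to0}\limsup_{n\to\infty}\mathrm{opt}(p)/n=0$. On every such family, Algorithm 2 has expected Hamming error $o(n)$ whenever $p\le\ell^{-65}$. To see this, take $p_0=\ell^{-1/32}/c$ in Theorem 4, and note that $\mathrm{opt}$ is nondecreasing in the noise.

### 4.2 Weak Expanders and Hypergrids

**Example 2.** Suppose $G$ is connected and every cut with at most $120\ell$ edges has a side with at most $s$ vertices. Then $G$ is $(2s,120\ell)$-tame.

Indeed, explore a connected set $S\ni x$ by repeatedly asking whether the next edge leaving the explored set ends in $S$. If $|S|\le s$ and $|\delta(S)|=j$, there are $j$ negative answers and at most $s-1$ positive ones. So there are at most $\binom{s-1+j}{j}\le s^j$ such sets. A bond separating $x$ from $y$ has one of them on its small side.

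This covers every graph with $|\delta(S)|\ge a|S|^\gamma$ for all $|S|\le n/2$, where $a,\gamma>0$ are constants. On such graphs, (3) holds with polylogarithmic $C$ once $p$ is below an inverse polylogarithm. For the torus with equal sides in a fixed dimension $d\ge2$, it gives the optimal Hamming rate $\tilde\Theta(p^dn)$.

### 4.3 Newman–Watts Model

**Example 3.** Start from the $2r$-regular ring lattice and add each other edge with probability $\alpha/n$, for constants $r\ge1$ and $\alpha>0$. With high probability the diameter is $O(\log^2n)$, because the mixing time is (Addario-Berry and Lei, 2015).

By Theorem 1, maximum likelihood is efficiently computable once $p$ is below an inverse polylogarithm. Every cut has at least $2r$ edges, and with high probability a constant fraction of the vertices have degree $2r$. So (1), (2) and Proposition 2 give the optimal rate $\tilde\Theta(p^rn)$. Foster et al. obtain this rate from the ring and the side information. Here the shortcuts replace the side information.

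## 5 Discussion

On every graph, polynomial time suffices to match the optimal estimator, at the price of a factor $O(\log\log n)$ in the number of measurements.

The main open question is whether this factor can be made constant. Our method passes through subgraphs containing paths of polylogarithmic length, and at constant noise each such path carries very little signal. Removing the factor may require averaging over many paths, as spectral methods do. It would also be useful to reduce the exponents, which are far too large for practice, and to treat more than two labels.

## References

- E. Abbe, A. Bandeira, A. Bracher and A. Singer. Decoding binary node labels from censored edge measurements. *IEEE Trans. Netw. Sci. Eng.*, 2014.
- E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.
- E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.
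- L. Addario-Berry and T. Lei. The mixing time of the Newman–Watts small-world model. *Adv. Appl. Probab.*, 2015.
- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
- F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A*, 1982.
- J. Chuzhoy. Routing in undirected graphs with constant congestion. *STOC*, 2012.
- M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
- P. Easo, F. Severo and V. Tassion. Counting minimal cutsets and $p_c<1$. *Forum Math. Pi*, 2025.
- A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Relat. Fields*, 2021.
- D. Foster, D. Reichman and K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. arXiv:1703.02728, 2017.
- A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015. See also arXiv:1409.5834.
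- H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke. A sharp Bhattacharyya entropy inequality for binary linear codes. arXiv:2612.21208, 2026.
- T. Korhonen. Listing small minimal separators of a graph. Preprint, 2020.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
- K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Correlation clustering with noisy partial information. *COLT*, 2015.
- Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.
- H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.
- B. Reed, K. Smith and A. Vetta. Finding odd cycle transversals. *Oper. Res. Lett.*, 2004.

## A Further discussion of related work

**Efficient recovery.** Efficient algorithms are known for planar weak expanders (Globerson et al., 2015), for lattices (Abbe et al., 2018), and for expanders of logarithmic degree (Abbe et al., 2014). They tolerate constant noise, so our results do not subsume them. El Alaoui and Montanari (2021) show that local algorithms are asymptotically optimal on amenable graphs when some labels are revealed. Makarychev et al. (2015) approximate the least cost on arbitrary graphs, but their additive error $n\,\mathrm{polylog}(n)$ exceeds the number of edges in a sparse graph.

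**Percolation and erasures.** The erasure argument in Proposition 2 appears in Abbe et al. (2018). It was sharpened by Abbe and Boix-Adserà (2020) and by Polyanskiy and Wu (2020). In the other direction, Hassani et al. (2026) bound the optimal block error of any binary linear code by its block error under erasures. These results do not give efficient decoders for general graphs.

**Borrowed ideas.** Growing an instance while maintaining an optimum is the idea of iterative compression (Reed et al., 2004). Lemmas 5 and 6 adapt the well-linked decompositions and the merge-and-resplit argument of Räcke (2002) and Chuzhoy (2012), together with ball growing (Awerbuch, 1985). Lemma 2 and its proof are due to Easo, Severo and Tassion. Lemma 7 is an edge version of an enumeration method of Korhonen (2020).

## B Omitted proofs

### B.1 Proofs from Section 2

**Proof of Lemma 1.** Since $H$ is connected and spanning, each cut $\Gamma$ of $H$ extends to a unique cut $\bar\Gamma$ of $H'$, and extension commutes with $\oplus$.

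Fix $x,y$ and an order on $E(H')$. Let $\Pi$ be a bond of $H'$ of size $j\le K$ that separates $x$ from $y$. Write $\Pi\cap E(H)$ as a disjoint union of bonds of $H$, which we call *pieces*. We encode $\Pi$ by revealing pieces and marking edges. Let $\Gamma$ denote the union of the pieces revealed so far.

First reveal a piece that separates $x$ from $y$. Then, while $\bar\Gamma$ has an unmarked edge, let $e$ be the first such edge.

- If $e\in\Pi$, mark $e$ and write the bit $0$.
- If $e\notin\Pi$, then $e\in\Pi\oplus\bar\Gamma$, which is the extension of the union of the unrevealed pieces. Some unrevealed piece therefore separates the ends of $e$. Reveal it and write the bit $1$.

Each step marks a new edge of $\Pi$ or reveals a new piece, so there are at most $2j$ steps. At the end, $\bar\Gamma$ is a nonempty cut contained in the bond $\Pi$. Hence $\bar\Gamma=\Pi$.

There are at most $4^j$ bit strings after padding, and at most $2^j$ sequences of piece sizes. Each revealed piece separates a pair determined by the earlier steps, so a piece of size $i$ has at most $C^i$ possibilities. The sizes sum to at most $j$. The number of encodings is thus at most $(8C)^j$. ∎

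For the rest of this subsection, assume the hypotheses of Proposition 1 and put $K=2k$.

A *bundle* in a graph $H$ is a nonempty list of bonds of $H$, each of size at most $K$, whose intersection graph is connected. Repetitions are allowed. Its *weight* is the sum of the sizes. A bundle of weight $s$ is *heavy* if its union contains at least $s/4$ flipped edges. Let $\mathcal E$ be the event that every heavy bundle in every prefix has weight less than $k$.

**Lemma 3.** $\Pr(\mathcal E)\ge1-n^{-11}/2$.

**Proof.** Fix a prefix. The bonds containing an edge are those that separate its ends. So each edge lies in at most $B^j$ bonds of size $j\le K$.

Given a bundle of weight $s$, write down the edges of one of its bonds. Scan this list from the left. At each position, append the edges of every member of the bundle that contains the current edge and has not yet been listed. By connectivity, every member is eventually listed.

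The bundle is determined by:

- an edge of the first bond ($m$ choices);
- the sequence of sizes (at most $2^s$ choices);
- the nondecreasing sequence of positions at which bonds were appended (at most $4^s$ choices);
- the identity of each bond, given its size and one of its edges (at most $B^s$ choices in all).

A fixed bundle is heavy with probability at most $2^sp^{s/4}$. We have $16Bp^{1/4}\le1/B$ and $B^{-k}\le n^{-15}$. Summing over the $m$ prefixes that have edges gives
$$\Pr(\mathcal E^c)\le m^2\sum_{s\ge k}B^{-s}\le2m^2n^{-15}\le n^{-11}/2.\qquad∎$$

**Proof of Proposition 1.** Assume $\mathcal E$. Call a labeling $\sigma$ *near* in a prefix $H$ if $D_H(\sigma)$ is a disjoint union of cuts, or equivalently bonds, of size at most $K$. Call it *optimal* in $H$ if it is near and has least cost among near labelings. We prove four claims.

*(a) If $\sigma$ is optimal in $H$, then $D_H(\sigma)$ is a disjoint union of noisy bonds of size less than $k$.*

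Decompose $D_H(\sigma)$ into bonds of size at most $K$. Switching any one of them leaves a near labeling, so $\sigma$ violates at most half of its edges. An edge of $D_H(\sigma)$ is violated exactly when its measurement is not flipped. Each bond is therefore noisy. It forms a heavy bundle on its own, so its size is less than $k$.

*(b) A labeling that is near in $H_i$ is near in $H_{i-1}$. A labeling that is optimal in $H_{i-1}$ is near in $H_i$.*

The first statement holds because cuts restrict to cuts. For the second, take the decomposition from (a), and let $e_i=xy$.

If $x$ and $y$ lie in different components of $H_{i-1}$, then these bonds and $\{e_i\}$ are all cuts of $H_i$. Otherwise, the bonds that do not separate $x$ from $y$ are cuts of $H_i$. Pair up the other bonds. The union of each pair is a cut of $H_i$ of size less than $2k$. One bond is left over exactly when $e_i$ lies in the error cut, and together with $e_i$ it forms a cut of size at most $k$.

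*(c) If $\sigma$ is optimal in $H$, then switching a balanced bond $\Pi$ of size less than $k$ gives an optimal labeling.*

The cost is unchanged, so it suffices to show that the result is near. Let $t$ be the total size of the bonds from (a) that meet $\Pi$. If $t\ge|\Pi|$, then these bonds and $\Pi$ form a heavy bundle, and $t+|\Pi|<k$. If $t<|\Pi|$, then $t+|\Pi|<2k$. In either case, the new error cut is the disjoint union of the untouched bonds and one cut of size at most $K$.

*(d) Let $\sigma$ and $\sigma'$ be optimal in $H$, let $x,y$ lie in one component, and suppose $\sigma_x\sigma_y\ne\sigma'_x\sigma'_y$. Then some bond of size less than $k$ separates $x$ from $y$ and is balanced for $\sigma$.*

List the bonds given by (a) for both labelings, and group them into the components of their intersection graph. In each resulting bundle, one of the two labelings contributes at least half the weight, through disjoint noisy bonds. So each bundle is heavy and has weight less than $k$.

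The cut $D_H(\sigma)\oplus D_H(\sigma')$ separates $x$ from $y$. It is the disjoint union, over the bundles, of the symmetric difference of the bonds in each bundle. One of these cuts separates $x$ from $y$, and so contains a bond $\Pi$ that does. We have $|\Pi|<k$.

Switching $\Pi$ in either labeling changes its error cut only inside the union of this bundle, and so leaves it near. By optimality, each labeling violates at most half of $\Pi$. Every edge of $\Pi$ is violated by exactly one of the two labelings. Hence $\Pi$ is balanced.

*The induction.* We show that $\hat Y$ is optimal in $H_i$ after step $i$. This is trivial for $i=0$. During step $i$, the labeling stays optimal in $H_{i-1}$: this is clear when a component is negated, and follows from (c) otherwise. By (b), it is then near in $H_i$.

Let $a$ be its cost in $H_{i-1}$, and let $\sigma$ be any labeling that is near in $H_i$. By (b), $\sigma$ has cost at least $a$ in $H_{i-1}$. So if $\hat Y$ satisfies $e_i$, it is optimal in $H_i$. If $\hat Y$ still violates $e_i$, then by (d) every optimal labeling of $H_{i-1}$ violates $e_i$. Hence $\sigma$ has cost at least $a+1$ in $H_i$, and again $\hat Y$ is optimal. Conclusion 1 now follows from (a).

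*Maximum likelihood.* Suppose $G$ is $(B,\infty)$-tame. Every bond contains an edge of a fixed spanning tree, so there are at most $nB^j$ bonds of size $j$. The probability that some bond of size at least $k$ is noisy is at most
$$n\sum_{j\ge k}(2B\sqrt p)^j\le2n^{-14}.$$
Every bond in the error cut of a maximum likelihood labeling is noisy, since otherwise switching it would lower the cost. Outside the event just bounded, such a labeling is near, so $\hat Y$ has the same cost. The total failure probability is at most $n^{-10}$.

*Running time.* Each prefix has at most $2nB^{k-1}\le2n^{16}$ bonds of size less than $k$, and $4^k=n^{O(1)}$. Lemma 7 lists these bonds in polynomial time. ∎

### B.2 Construction of tame orderings

Throughout this subsection, $G$, $C$ and $K$ are as in Theorem 2.

We use the following result of Leighton and Rao (1999). Given a graph with nonnegative vertex weights $w$, one can find in polynomial time a cut whose ratio $|\delta(A)|/\min\{w(A),w(A^c)\}$ is within a factor $\rho=O(\log n)$ of the minimum. Put $\Lambda=3\ell\rho$.

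For $A\subseteq S$, let $w_S(A)$ be the number of edges of $G$ from $A$ to $V\setminus S$. A bond of $G(S)$ of size $j$ is *anchored* if one of its sides $A$ has $w_S(A)<3j$.

**Definition 2 (Linked Set).** A set $S$ is *linked* if:

1. $G(S)$ is connected;
2. every bond of $G(S)$ of size at most $K$ is anchored;
3. every $A\subseteq S$ satisfies $\min\{w_S(A),w_S(S\setminus A)\}\le\Lambda|\delta_{G(S)}(A)|$.

Single vertices are linked, and so is $V$.

**Lemma 4.** If $G(S)$ is connected and $j\le K$, then at most $C^{4j}$ anchored bonds of size $j$ separate any given $x,y\in S$. In particular, $G(S)$ is $(C^4,K)$-tame when $S$ is linked.

**Proof.** Take such a bond, and let $A$ be a side with $w_S(A)<3j$. Then $|\delta_G(A)|<4j$. Let $R$ be the component of $G-A$ that contains the connected set $S\setminus A$. Every other component of $G-A$ is adjacent to the connected set $A$, so $V\setminus R$ is connected.

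Thus $\delta_G(R)$ is a bond of $G$ separating $x$ from $y$. It is contained in $\delta_G(A)$, and its restriction to $G(S)$ is the original bond. The number of choices is therefore at most $\sum_{i<4j}C^i\le C^{4j}$. ∎

**Lemma 5 (Splitting).** In time $n^{O(1)}C^{O(K)}$, any set $U\subseteq V$ can be partitioned into linked sets $S_i$ with
$$\sum_i|\delta_G(S_i)|\le48K\,|\delta_G(U)|.$$

**Proof.** Start from $\{U\}$, and repeatedly apply the first applicable rule below to a part $S$.

1. If $G(S)$ is disconnected, split off a component.
2. List the bonds of $G(S)$ of size at most $K$ until one is not anchored, and split along it.
3. Run the Leighton–Rao algorithm on $G(S)$ with weights $w_S$. If the cut it returns has ratio at most $1/(3\ell)$, split along it.

A part to which no rule applies is linked. There are fewer than $n$ splits. By Lemma 4, the listing in rule 2 meets at most $2nC^{4K}$ anchored bonds, so Lemma 7 gives the stated running time.

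To bound the total boundary, let $M=6K$ and define
$$f(b)=\begin{cases}b^2,&0\le b\le M,\\2Mb-M^2,&b\ge M,\end{cases}\qquad F(b)=f(b)\,b^{1/\ell}.$$
The function $F$ is continuously differentiable and convex on each of the two ranges, so it is convex. For integers $0\le b\le n^2$ we have $b\le F(b)\le48Kb$. It therefore suffices to show that no split increases $\sum_S F(|\delta_G(S)|)$.

Consider a split of $S$ that cuts $j$ edges, and let its sides have $w_S$-weights $b_1$ and $b_2$. We need
$$F(b_1+b_2)-F(b_1+j)-F(b_2+j)\ge0.\tag{4}$$
By convexity, the left side is nondecreasing in each $b_i$ on the region $b_1,b_2\ge j$. So we may take $b_1$ and $b_2$ as small as the rule permits.

Under rule 1, $j=0$ and we may take $b_1=b_2=0$.

Under rule 2, $j\le K$ and we may take $b_1=b_2=3j$. Then (4) follows from $f(6j)=36j^2\ge32j^2=2f(4j)$.

Under rule 3, we may take $b_1=b_2=Lj$ with $L=3\ell$. Since $f(b)/b$ is nondecreasing,
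$$\frac{F(2Lj)}{2F((L+1)j)}\ge\frac{L}{L+1}\left(\frac{2L}{L+1}\right)^{1/\ell}\ge\frac{L}{L+1}\left(\frac32\right)^{1/\ell}\ge1.$$
The last step uses $\ln(3/2)>1/3$. ∎

The *quotient* of a partition of $S$ is the multigraph obtained from $G(S)$ by contracting each part and discarding loops.

**Lemma 6 (Shallow Partitions).** There is $R=O(\ell^4)$ such that every linked set $S$ with $|S|\ge2$ can be partitioned, in time $n^{O(1)}C^{O(K)}$, into at least two linked sets whose quotient has diameter at most $2R$.

**Proof.** Put $\eta=1/(48K(\Lambda+1))$. Start from the partition into single vertices. Let $Q$ be the current quotient, which is connected.

Grow a ball around any node of $Q$ until the number of edges of $Q$ leaving it is at most $\eta$ times the number inside it. The first step puts at least one edge inside, and each later step multiplies the number inside by more than $1+\eta$. So the growth stops by radius $R=O(\ell/\eta)=O(\ell^4)$.

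Suppose $Q$ has diameter greater than $2R$. Then we can find two disjoint balls of this kind. Let $U\subset S$ be the union of the parts in the ball of smaller $w_S$-weight. Let $a$ be the number of edges of $Q$ inside that ball, and let $j$ be the number leaving it. Then $1\le j\le\eta a$.

Since $w_S(U)\le w_S(S\setminus U)$, condition 3 of Definition 2 gives $w_S(U)\le\Lambda j$. Hence
$$|\delta_G(U)|\le(\Lambda+1)\eta a=\frac{a}{48K}.$$

Replace the parts inside $U$ by the partition of $U$ from Lemma 5. At most $24K|\delta_G(U)|\le a/2$ edges join distinct new parts, so the number of edges of $Q$ strictly decreases. All parts are still linked. There are at least two of them, because $U\ne S$. After at most $m$ replacements, the diameter is at most $2R$. ∎

**Proof of Theorem 2.** For a linked set $S$ with $|S|\ge2$, order the edges of $G(S)$ as follows. Take the partition from Lemma 6, and list:

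1. the edges inside each part, one part at a time, ordered recursively;
2. the edges of a breadth-first tree of the quotient;
3. all remaining edges of $G(S)$.

Apply this to $S=V$. The recursion involves fewer than $2n$ sets, which gives the running time. Every component of every prefix has one of three forms.

*It is $G(S)$ for a linked set $S$.* Then it is $(C^4,K)$-tame by Lemma 4.

*It consists of graphs $G(S_i)$ on linked sets, joined by bridges along a tree of diameter at most $4R$.* A bond separating $x$ from $y$ is then either a bridge on the route from $x$ to $y$, or a bond of some $G(S_i)$ on that route which separates the points of entry and exit. For $j\le K$, this gives
$$b_j(x,y)\le4R+(4R+1)C^{4j}.$$
So the component is $((8R+1)C^4,K)$-tame.

*It has a connected spanning subgraph of the second form.* Then it is $(8(8R+1)C^4,K)$-tame by Lemma 1.

Since $R=O(\ell^4)$, the theorem follows. ∎

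### B.3 Remaining proofs from Section 3

**Proof of Theorem 3.** Every graph is $(n^2,\infty)$-tame, so we may assume $C\le n^2$. Put
$$B=c_1C^4\ell^4,\qquad k=\lceil15\log n/\log B\rceil,\qquad K=2k.$$
Then $K\le30\ell$, and $C^K\le B^k\le Bn^{15}=n^{O(1)}$. Theorem 2 gives, in polynomial time, an order whose prefixes are $(B,2k)$-tame. With $c_2=(4c_1)^{-1/4}$, the hypothesis on $p$ gives $p\le(4B)^{-8}$. Apply Proposition 1. ∎

**Proof of Lemma 2.** Let $\Pi=\delta(A)$ be a bond of size $j$ with $x\in A$ and $y\notin A$. Let $T$ be the set of its endpoints in $A$, so that $|T|\le j$. Until the last paragraph, all connections are inside $H(A)$.

Each $w\in A$ is joined to $T$ with probability at least $1/2$, because every path from $w$ to $y$ in $H$ meets $T$ before leaving $A$.

Start from $P=\{x\}$. Suppose some $w\in A$ has $\mathbb P_\lambda(w\leftrightarrow P)<1/4$. Since $H(A)$ is connected, we can choose such a $w$ with a neighbor for which this probability is at least $1/4$. Harris's inequality, which says that increasing events are positively correlated, then gives $\mathbb P_\lambda(w\leftrightarrow P)\ge1/8$. Add $w$ to $P$, and repeat while possible.

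For each added vertex, consider the event that it is joined to $T$ but to no earlier vertex of $P$. This event has probability at least $1/4$. The vertices for which it occurs lie in distinct clusters meeting $T$, so at most $j$ of these events occur at once. Hence at most $4j$ vertices are added.

At the end, every vertex of $T$ is joined to $P$ with probability at least $1/4$. By Harris's inequality, all of $P\cup T$ is joined to $x$ with probability at least $8^{-4j}4^{-j}=2^{-14j}$.

Independently, all edges of $\Pi$ are deleted with probability $\lambda^j$. When both events occur, $T\subseteq\mathcal C_x\subseteq A$. The component of $y$ in $H-\mathcal C_x$ is then exactly the complement of $A$. So the events for different bonds are disjoint, and each implies $x\not\leftrightarrow y$. Summing their probabilities proves the lemma. ∎

**Proof of Proposition 2.** Generate $X$ by replacing each true edge value, with probability $2p$, by a uniform sign. Tell the estimator which edges were replaced. It then knows the labels within each cluster of the remaining graph up to sign, and the signs of the clusters are independent and uniform. This gives the first bound in part 1.

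For part 2, the estimator must choose between two equally likely product distributions on $|\mathcal C_u|$ vertex measurements. Their squared Hellinger affinity is $(1-4\epsilon^2)^{|\mathcal C_u|}$. The testing error is at least a quarter of this.

For the second bound in part 1, reveal $Y$ up to negation of one side of a minimum cut between $u$ and $v$. What remains is a uniform bit measured $\kappa=\kappa(u,v)$ times. The error is at least
$$\tfrac12\binom{\kappa}{\lfloor\kappa/2\rfloor}p^{\lceil\kappa/2\rceil}(1-p)^{\lfloor\kappa/2\rfloor}\ge\tfrac12p^{\lceil\kappa/2\rceil}.\qquad∎$$

**Proof of Theorem 4.** Put
$$\lambda=2p_0,\qquad\lambda'=\frac{\lambda}{32\ell},\qquad\beta=2^{-14}\lambda'=\frac{p_0}{2^{18}\ell}.$$
If $c$ is small enough, then $p\le(c_2\beta/\ell)^{32}$ and $2\sqrt p/\beta\le p^{1/3}\le1/2$.

By Hoeffding's inequality, polynomially many simulations make all estimates in Algorithm 2 accurate, except with probability $n^{-12}$. Condition on such an outcome. It is independent of the measurements.

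*Pruning.* Run percolation on $G$ and on all the graphs $G(W)$ with the same deleted edges. Removing $x$ from $W$ changes the cluster of $u$ only if that cluster contains $x$, which has probability at most $3n^{-12}$. So for the final set $W$,
$$\mathbb P_\lambda\big(\text{the clusters of }u\text{ in }G\text{ and in }G(W)\text{ differ}\big)\le3n^{-11}.\tag{5}$$

Write $\mathbb P^W$ for percolation on $G(W)$. Every $x\in W$ has $\mathbb P^W_\lambda(u\leftrightarrow x)\ge n^{-12}$.

Intersect $32\ell$ independent percolations, each with deletion probability $\lambda'$. The intersection has deletion probability at most $\lambda$, and a connection in it is a connection in every copy. Therefore
$$\mathbb P^W_{\lambda'}(u\leftrightarrow x)\ge n^{-12/(32\ell)}\ge3/4.$$
So any two vertices of $W$ are joined with probability at least $1/2$. By Lemma 2, $G(W)$ is $(1/\beta,\infty)$-tame, and Theorem 3 applies. We stop that algorithm at its polynomial time bound, so the running time is polynomial even if a simulation fails.

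*Part 1.* For $v\in W$, count bonds in $G(W)$. Inequality (1) and Lemma 2 give
$$\Pr(\hat Y_v\ne Y_uY_v)\le\frac{2\sqrt p}{\beta}\sum_jb_j(u,v)\beta^j+n^{-10}\le p^{1/3}\,\mathbb P^W_{\lambda'}(u\not\leftrightarrow v)+n^{-10}.\tag{6}$$
By monotonicity and (5), the last probability is at most $\mathbb P_\lambda(u\not\leftrightarrow v)+3n^{-11}$.

For $v\notin W$, the error probability is $1/2$, while (5) gives $\mathbb P_\lambda(u\not\leftrightarrow v)\ge1-3n^{-11}$. In both cases,
$$\Pr(\hat Y_u\hat Y_v\ne Y_uY_v)\le\tfrac12\mathbb P_{2p_0}(u\not\leftrightarrow v)+O(n^{-10}).\tag{7}$$
Proposition 2 now gives part 1.

*Part 2.* The Hamming error up to sign is at most the number of $v$ with $\hat Y_u\hat Y_v\ne Y_uY_v$. For a random root, (7) bounds its expectation by
$$\frac1{2n}\sum_{u,v}\mathbb P_{2p_0}(u\not\leftrightarrow v)+O(n^{-9}).$$
Proposition 2 and (2) give $\mathrm{opt}(p_0)\ge\frac1{4n}\sum_{u,v}\mathbb P_{2p_0}(u\not\leftrightarrow v)$, which proves part 2.

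*Part 3.* Fix the root $u$. By (6) and Markov's inequality, at least three quarters of the vertices $w\in W$ have $\hat Y_w=Y_uY_w$, except with probability $4p^{1/3}+4n^{-10}$.

Condition on such an $X$. Then $Y_u\sum_{w\in W}\hat Y_wZ_w$ is a sum of $|W|$ independent signs with total mean at least $\epsilon|W|$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-\epsilon^2|W|/2}$. By (5),
$$e^{-\epsilon^2|W|/2}\le\mathbb E_\lambda e^{-\epsilon^2|\mathcal C_u|/2}+3n^{-11}\le\mathbb E_\lambda(1-\epsilon^2/4)^{|\mathcal C_u|}+3n^{-11}.$$
By Proposition 2, the last expectation summed over $u$ is at most $4\,\mathrm{opt}(p_0,\epsilon/4)$. This proves part 3. ∎

## C Algorithms

It remains to list small bonds.

Let $y$ be a vertex and let $T$ be a set of other vertices. A $(y,T)$-*separator* is a set of edges whose removal disconnects $y$ from $T$. Its *reach* is the component of $y$ after the removal. A separator is *important* if it is inclusion-minimal and no separator of at most the same size has strictly larger reach.

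We use two known facts (Cygan et al., 2015, Section 8.2).

- For every separator, there is an important separator of at most the same size whose reach contains the original reach.
- The important separators of size at most $K$ can be listed in time $4^Kn^{O(1)}$.

**Lemma 7 (Listing Bonds).** There is an algorithm that lists the bonds of size at most $K$ of a connected graph $H$. For every $t\ge1$, within time $t\,4^Kn^{O(1)}$ it has either finished or listed $t$ distinct bonds.

**Proof.** For each vertex $y$, run a search over sets $R\ni y$, starting from $R=V(H)$ and processing each set once. To process $R$, consider each $w\in R\setminus\{y\}$ for which $T=(V(H)\setminus R)\cup\{w\}$ is connected. List the important $(y,T)$-separators of size at most $K$, and add their reaches to the search.

Each such reach $R'$ is connected, and the separator equals $\delta(R')$. By minimality, every component of $H-R'$ meets $T$. Since $T$ is connected, $\delta(R')$ is a bond. A given bond is processed at most once for each $y$, which gives the time bound.

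Finally, let $\delta(R^*)$ be a bond of size at most $K$, with $y\in R^*$. Suppose the search has reached a set $R\supsetneq R^*$. The complement of $R^*$ is connected, so some $w\in R\setminus R^*$ is eligible. For that $w$, the cut $\delta(R^*)$ is a $(y,T)$-separator with reach $R^*$. The search therefore finds a set $R'$ with $R^*\subseteq R'\subseteq R\setminus\{w\}$. By induction, it reaches $R^*$. ∎
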